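# Bound by noise: the exact price of optimal generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nurisso et al. derived a tradeoff between generalization and identification for specific similarity functions, and proposed that it reflects a universal informational constraint. We test this proposal against every representation and every readout, assuming only bounded energy and additive Gaussian noise. For each stimulus dimension $D$ and each load, we find the best identification error exponent compatible with optimal generalization. With two items, generalization has a price exactly when $D\le5$ or $D\ge10$. For $6\le D\le9$, one code attains both optimal exponents. For $D\ge10$ the tradeoff changes direction: generalization calls for a finer resolution than identification. We also obtain the exact Pareto front between the generalization exponent and identification capacity. All these limits are attained by codes with one or two resolutions.

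## 1 Introduction

**Background.** Building on Frankland et al. [2], Nurisso et al. [1] study two tests: choosing the item closest to a probe, and choosing the item equal to it. They compute the success probabilities $p_S$ and $p_I$ under Luce's rule [3] for step and linear similarity functions. For steps, they obtain one Pareto curve for all homogeneous spaces. Their formulas take the resolution as given, so they leave open how much a better representation or readout could gain. We address this by making the source of finite resolution explicit, as Gaussian noise, in the spirit of signal-detection models of memory [4].

The closest work on the similarity side concerns sending a parameter through Gaussian noise. For mean absolute error, quantization followed by orthogonal signalling [5] achieves the exponent $(1+\sqrt D)^{-2}$ [6]. The published converses we know stop at $1/(1+D)$ [6], and at about $0.28$ for $D=1$ [7, 8]. We need a sharp converse that also describes the optimal codes, and we prove one below. On the identification side, capacity [9] and error exponents [10] have been studied for a fixed distribution of representations. Here the representation is free, and it must serve both tests.

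**Our contribution.** We establish:

1. The best two-item identification exponent of a code that generalizes optimally, and hence the dimensions in which a tradeoff exists;
2. The same quantity for any number of items, as the minimum over three kinds of error;
3. The Pareto front between generalization and identification capacity;
4. Explicit codes matching each of these bounds.

## 2 Setup

**Stimulus space and noisy representations.** The space $(M,d)$ is a closed connected Riemannian manifold of dimension $D\ge1$, or a compact convex body in $\mathbb R^D$. The probability measure $\nu$ has a density bounded between two positive constants. The circle and the segment of [1] are examples.

A *code of energy $E$* is a measurable map $\Phi:M\to\mathbb R^m$ with $|\Phi(x)|^2\le2E$. The width $m$ is arbitrary. Each presentation of $x$ produces a *trace* $\Phi(x)+Z$, where $Z$ is a fresh sample from the standard Gaussian measure $\gamma$. An extra coordinate cannot hurt an optimal readout, so we assume $|\Phi|^2\equiv2E$.

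**Measures of identification and generalization accuracy.** The tests are those of [1]. Items $x_1,\dots,x_n$, with $n\ge2$, are drawn independently from $\nu$. In the *similarity test*, the probe is another independent sample and the answer is the nearest item. In the *identification test*, the probe is a uniformly chosen item and the answer is its index. The readout sees the $n+1$ traces. We write $p_S^n$ and $p_I^n$ for the success probabilities of the best readouts.

**Exponents and load.** We consider sequences of codes with $E\to\infty$. A test has *load* $\kappa$ if $n=e^{\kappa E+o(E)}$, so any fixed $n$ has load zero. The *generalization exponent* and the *identification exponent* are
$$\liminf\frac1E\log\frac1{1-p_S^n}\qquad\text{and}\qquad\liminf\frac1E\log\frac1{1-p_I^n}.$$
There is a *tradeoff* if no sequence maximizes both.

## 3 Theoretical results

**Theorem 1 (2-item tests).** *Let $n=2$ and $\lambda=\sqrt D/(1+\sqrt D)$. The largest generalization exponent is $(1-\lambda)^2$, and the largest identification exponent is $1/2$. Among sequences with the largest generalization exponent, the largest identification exponent is*
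$$\iota_*(D)=\begin{cases}\lambda^2,&D\le5,\\ 1/2,&6\le D\le9,\\ (1-\lambda)^2+(\sqrt2-\lambda)^2,&D\ge10.\end{cases}$$
*There is a tradeoff if and only if $D\notin\{6,7,8,9\}$.*

*Proof.* See Appendix A.2. ∎

| $D$ | 1 | 2 | 3 | 5 | 6–9 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\iota_*(D)$ | 0.250 | 0.343 | 0.402 | 0.477 | 0.500 | 0.486 | 0.263 | 0.172 |

An optimal code divides $M$ into about $e^{\lambda^2E}$ cells and assigns one unit to each. Its identification errors have a different cause in each range of $D$.

**Low $D$ regime.** The cells are too few, and errors come from two items sharing a cell. This is the interference described in [1]. On the circle it costs half of the identification exponent, and no other code avoids that loss.

**Medium $D$ regime.** Shared cells are now rare enough to ignore. Errors come from noise carrying the probe's trace towards the wrong item, which happens with every code.

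**High $D$ regime.** The cells are too many. All three signals can sink below the largest noise among the inactive units. Identification would improve with a *coarser* resolution.

**Processing of multiple stimuli.** The same three mechanisms account for every load. For $k\in\{1,2\}$ and $0\le x\le k$, define
$$e_k(x)=\max_{0\le\rho\le1}\Big(\frac{k\rho}{1+\rho}-\rho x\Big)=\begin{cases}k/2-x,&x\le k/4,\\(\sqrt k-\sqrt x)^2,&x\ge k/4.\end{cases}$$

**Theorem 2 ($n$-item tests).** *Let the similarity and identification tests have loads $\kappa_S,\kappa_I\in[0,1)$. Define $r,s>0$ by $r=\kappa_S+Ds$ and $\sqrt r+\sqrt s=1$.*

*The largest generalization exponent is $s$, and the largest identification exponent is $e_1(\kappa_I)$. Among sequences with generalization exponent $s$, the largest identification exponent is*
$$\min\Big\{r-\kappa_I,\ \ e_1(\kappa_I),\ \ (s-\kappa_I)_++e_2\big(r+(\kappa_I-s)_+\big)\Big\}\tag{1}$$
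*if $\kappa_I\le r$, and zero otherwise.*

*Proof.* See Appendix A.2. ∎

Suppose both tests have load $\kappa$. For $D=1$, the first term of (1) is $(1-\kappa)^2/4<e_1(\kappa)$, so there is a tradeoff at every load. For $D\ge2$, the first and third terms are at least $2s$, while $s/e_1(\kappa)\to1$ as $\kappa\to1$. Thus in every dimension above one, the tradeoff disappears at high enough equal loads.

We next allow generalization to be suboptimal, and ask how many items can be identified.

**Theorem 3 (Capacity).** *Let $s>0$, $\kappa_S,\kappa_I\ge0$ and $r=\kappa_S+Ds$. If a sequence has generalization exponent at least $s$ at load $\kappa_S$, and $p_I^n\to1$ at load $\kappa_I$, then*
$$(\sqrt r+\sqrt s)^2+(\kappa_I-r)_+\le1.$$
*Such a sequence exists whenever the inequality is strict.*

*Proof.* See Appendix A.3. ∎

For two-item generalization the front is the line $\kappa_I+(1+2\sqrt D)s=1$, ending at $s=(1+\sqrt D)^{-2}$. On the circle, each nat gained in $\log\frac1{1-p_S}$ costs three nats of capacity.

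**Constraints imposed by generalization.** The lower bounds on error rest on the next statement. Asymptotic inequalities between random quantities are meant in probability: $\Xi\le\beta E+o(E)$ means that $\Pr(\Xi>(\beta+\delta)E)\to0$ for every $\delta>0$.

**Proposition 1 (Structure).** *Suppose the generalization exponent at load $\kappa_S$ is at least $s>0$. Put $r=\kappa_S+Ds$ and $\lambda_*=\sqrt r/(\sqrt r+\sqrt s)$. For large $E$ there are sets $G\subseteq M$ with $\nu(G)\ge1/2$ and the following property. Let $X=\Phi(x)$ with $x\sim\nu(\cdot\mid G)$, and let $f_\theta$ be the density of $\theta X+Z$ with respect to $\gamma$. Then*
$$\log f_{\lambda_*}(\lambda_*X+Z)\le(\lambda_*^2-r)E+o(E),\tag{2}$$
$$\log f_1(X+Z)\ge(s+2\sqrt{rs})E-o(E).\tag{3}$$

*Proof.* See Appendix A.4. ∎

For an optimal code, (2) says that a trace attenuated to amplitude $\sqrt r$ looks like pure noise on the exponential scale. Inequality (3) says that a full trace carries at most $rE+o(E)$ nats.

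## 4 Codes that attain the limits

Take a maximal $\varepsilon$-separated subset of $M$, with $\varepsilon=e^{-rE/D}$. It has $N\asymp e^{rE}$ points, and its Voronoi cells have mass $\asymp1/N$. The *cell code of rate $r$* maps the $j$-th cell to $\sqrt{2E}$ times the $j$-th basis vector. Its normalized inner product is one within a cell and zero otherwise. It is therefore a partition version of the constant similarity function of [1].

**Proposition 2 (One resolution).** *Let $1/4\le r<1$ and $s=(1-\sqrt r)^2$. For $\kappa_S<r$, the cell code has generalization exponent at least $\min\{s,(r-\kappa_S)/D\}$. For $\kappa_I\le r$, it has identification exponent at least* (1).

*Proof.* See Appendix A.5. ∎

The front of Theorem 3 is attained by adding a second, finer partition. This is superposition coding [11], used to protect the coarse information more strongly, as in unequal error protection [12].

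## 5 Discussion

On the circle and the segment, our results support the proposal of [1]: the tradeoff survives arbitrary widths, similarity functions and readouts. Its size and direction, however, depend on dimension and load, and in some cases it vanishes.

**Limitations.** We determine exponents, not error probabilities at finite energy, and our codes have exponential width. The dimension thresholds are proved for equally noisy items and probes. For $6\le D\le9$, Theorem 1 gives the whole two-item region, which is a rectangle. In other dimensions it gives the end of the front at which generalization is optimal.

**Future work.** Three questions remain: (1) the rest of the two-item front; (2) the effect of a width constraint; (3) the corresponding thresholds for spiking noise.

## A Appendix

### A.1 Technical details

Constants $c,C>0$ never depend on $E$, $m$ or $n$. For $t\le\operatorname{diam}M$,
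$$\nu(B_t(p))\asymp t^D,\qquad \nu\big(B_{R+t}(p)\setminus B_R(p)\big)\le Ct(R+t)^{D-1}.\tag{4}$$
On a manifold, the second bound holds because the shell lies in the image of a Euclidean shell under $\exp_p$. In particular, ties have probability zero.

Write $\ell(x,y)=e^{\langle x,y\rangle-|x|^2/2}$, so that $f_\theta(y)=\mathbb E\,\ell(\theta X,y)$, and put $F_\theta=\log f_\theta$. We use three elementary facts.

- **(L1)** For probability laws $Q\ll P$, we have $\log(dQ/dP)\ge-o(E)$ under $Q$. Passing to marginals increases this log-ratio by at most $o(E)$ under $Q$. Both claims are Markov's inequality for a ratio of densities with mean at most one.
- **(L2)** If $Y=\theta X+Z$, then $\log[\ell(\theta X,Y)/\ell(\theta'X,Y)]=(\theta-\theta')^2E+o(E)$.
- **(L3)** $F_\theta$ is $\theta\sqrt{2E}$-Lipschitz. By Gaussian concentration, under any translate of $\gamma$ it deviates from its mean by $\delta E$ with probability at most $2e^{-c\delta^2E}$.

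Let $P$ be the law of one trace of a random stimulus, and $P_2$ the law of two traces of the same stimulus. Fix a reference law $\Pi$ with positive density, and set $g=dP_2/d(P\otimes\Pi)$. The function
$$\chi_n(b)=b-\frac{1-(1-b)^n}{n}$$
is $b$ times the identification error in [1, Theorem 3]. Its derivative $1-(1-b)^{n-1}$ is increasing and concave. Hence $\chi_n$ is convex, and $\frac18\min(b,nb^2)\le\chi_n(b)\le\min(b,nb^2)$. For any function $g'\ge0$ of two traces, define
$$\mathcal R(g')=\int\!\!\int_0^\infty\chi_n\big(P\{y_1:g'(y_1,y)>t\}\big)\,dt\,\Pi(dy).$$

**Lemma 1.**

1. *$1-p_I^n=\mathcal R(g)$.*
2. *Let $\xi\ge0$ have tail $b_t=\Pr(\xi>t)$, let $\rho\in[0,1]$, and put $\alpha=1/(1+\rho)$. Then $\int_0^\infty\min(b_t,nb_t^2)\,dt\le2n^\rho(\mathbb E\xi^\alpha)^{1/\alpha}$.*
3. *Suppose a law $Q$ satisfies $dQ/dP_2\le A$ and $dQ/d(P\otimes\Pi)\le B$ on a set of $Q$-measure at least $1/2$. Then $1-p_I^n\ge\min(1,n/B)/(32A)$.*

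*Proof.* (1) Under $P^{\otimes n}\otimes\Pi$, the hypothesis that the probe is item $i$ has density $g_i=g(Y_i,Y)$. The optimal error is
$$\frac1n\mathbb E\Big[\sum_ig_i-\max_ig_i\Big]=\frac1n\int_0^\infty\mathbb E\big(\#\{i:g_i>t\}-1\big)_+dt.$$
Given $Y$ the count is binomial, which yields $\chi_n$.

(2) We have $\min(b,nb^2)\le n^\rho b^{1+\rho}$. Markov's inequality gives $b_t^\rho\le(\mathbb E\xi^\alpha)^\rho t^{\alpha-1}$. Finally, $\int t^{\alpha-1}b_t\,dt=\mathbb E\xi^\alpha/\alpha$.

(3) Let $g'$ equal $dQ/d(P\otimes\Pi)$ on the given set and zero elsewhere. Then $g\ge g'/A$ and $g'\le B$, and $g'$ has mean at least $1/2$. The functional $\mathcal R$ is monotone and homogeneous of degree one. Jensen's inequality over $y$ and $t\in[0,B]$ gives $\mathcal R(g')\ge B\chi_n(1/(2B))$. ∎

### A.2 Proof of Theorems 1 and 2

#### Similarity test

For any attainable $s>0$, inequality (2) and (L1) give $r\le\lambda_*^2$, that is, $\sqrt r+\sqrt s\le1$. Proposition 2 attains equality. It applies because $r\ge s$ then forces $r\ge1/4$.

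#### Identification test

Write $\kappa=\kappa_I$, and let $\iota$ be the identification exponent. We change measure as in the sphere-packing argument. Suppose that under a law $Q$ of two traces $(Y_1,Y)$,
$$\log\frac{dQ}{dP_2}\le TE+o(E),\qquad\log\frac{dQ}{d(P\otimes\Pi)}\le JE+o(E).$$
Then Lemma 1(3) gives
$$\iota\le T+(J-\kappa)_+.\tag{5}$$
We may check the two hypotheses with $P$ and $P_2$ computed from $\nu(\cdot\mid G)$, since the true laws dominate half of these. Note also that
$$e_k(x)=k(1-\theta)^2+(k\theta^2-x)\quad\text{for }\theta=\max\{1/2,\sqrt{x/k}\}.\tag{6}$$

**a. The probe fades.** For any code, take $Y_1=X+Z_1$, $Y=\theta X+Z$ and $\Pi=\gamma$. Adjoining $X$ to the traces and applying (L1) and (L2) gives $T=(1-\theta)^2$ and $J=\theta^2$. By (5) and (6), $\iota\le e_1(\kappa)$.

Now suppose generalization is optimal, so that $\lambda:=\lambda_*=\sqrt r$ and $s=(1-\lambda)^2$.

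**b. Two items collide.** Take $Q=P_2$ and $\Pi=P$, so $T=0$. By (L1), (L2) and (3),
$$\log\frac{dP_2}{d(P\otimes P)}\le\log\frac{\ell(X,Y)}{f_1(Y)}+o(E)\le(1-s-2\sqrt{rs})E+o(E).\tag{7}$$
The coefficient equals $r$, so $\iota\le(r-\kappa)_+$.

**c. All traces fade.** Let $\kappa\le r$ and $\lambda/\sqrt2\le\theta\le\lambda$. Take $Y_1=\theta X+Z_1$, $Y=\theta X+Z$ and $\Pi=\gamma$. Then $T=2(1-\theta)^2$, and
$$\log\frac{dQ}{d(P\otimes\gamma)}=F_{\sqrt2\theta}(\bar Y)-F_1(Y_1),\qquad\bar Y=\frac{Y_1+Y}{\sqrt2}.$$

For the first term, note that $\bar Y$ is a trace at amplitude $\sqrt2\theta\ge\lambda$. Rescaling it and adding independent noise gives a trace $Y'$ at amplitude $\lambda$. By (2) and (L1), $F_\lambda(Y')=o(E)$. Compare the law of $(X,\bar Y,Y')$ with the law in which $X$ is independent of the other two. By (L1) and (L2),
$$2\theta^2E-F_{\sqrt2\theta}(\bar Y)\ge\lambda^2E-F_\lambda(Y')-o(E).$$
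Thus $F_{\sqrt2\theta}(\bar Y)\le(2\theta^2-r)E+o(E)$.

For the second term, $F_\lambda(Y')=o(E)$ implies that any $[0,1]$-valued function with exponentially small $\gamma$-mean has vanishing mean at $Y'$. The same holds at $Y_1$, because the rescale-and-add-noise map from amplitude $\lambda$ to $\theta$ preserves $\gamma$. By (L3), both $F_1(Y_1)$ and $F_1(Y')$ equal $\int F_1\,d\gamma+o(E)$. Moreover, (L1) and (L2) give
$$F_\lambda(Y')-F_1(Y')\le(1-\lambda)^2E+o(E).$$
Hence $F_1(Y_1)\ge-sE-o(E)$.

We may therefore take $J=2\theta^2-r+s$. Put $x=r+(\kappa-s)_+$ and $\theta=\max\{1/2,\sqrt{x/2}\}$. This choice is admissible because $r\le x\le2r$ and $\lambda\ge1/2$. Equations (5) and (6) give $\iota\le(s-\kappa)_++e_2(x)$.

Cases a–c bound $\iota$ by (1), and Proposition 2 attains that bound.

It remains to attain $e_1(\kappa)$ when generalization is unconstrained. Apply Proposition 2 at rate $r=\max\{1/2,\sqrt\kappa\}$. The maximum defining $e_1(\kappa)$ occurs at $\rho=1/r-1$, and equals $\rho(r-\kappa)\le r-\kappa$. The third term of (1) is at least
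$$e_2(r+\kappa)\ge\frac{2\rho}{1+\rho}-\rho(r+\kappa)=e_1(\kappa).$$
This proves Theorem 2.

For Theorem 1, set both loads to zero, so that $\sqrt r=\sqrt D/(1+\sqrt D)$. We have $r<1/2$ exactly when $D\le5$, and then the third term of (1) exceeds $1/2$. For $D\ge6$ that term is $(1-\lambda)^2+(\sqrt2-\lambda)^2$, which decreases in $D$. It equals $0.5036\ldots$ at $D=9$ and $0.4860\ldots$ at $D=10$. ∎

### A.3 Proof of Theorem 3

We have shown that $\eta:=(\sqrt r+\sqrt s)^2\le1$. Inequality (7) does not require optimality, and its coefficient is $1-\eta+r$. If $\kappa_I$ exceeds this value, Lemma 1(3) with $A=2$ bounds the error away from zero. This proves necessity.

For sufficiency, choose $r'$ with $(\kappa_I-r)_+<r'<1-\eta$. The first block of the code is a cell code with energy $\eta E$ and $N\asymp e^{rE}$ cells. By Proposition 2, applied with $\eta E$ in place of $E$, its similarity error is at most $e^{-sE+o(E)}$.

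Split each cell into $N'=\lceil e^{r'E}\rceil$ pieces of equal mass. In a second block, give all the pieces orthogonal vectors of energy $(1-\eta)E$. Decode the cell first, and then the piece within it. By (12) below, both steps succeed with probability tending to one.

The symmetries of this decoder act transitively on pieces, so its transition matrix is doubly stochastic. An independent item is therefore decoded to any given piece with probability $O(1/(NN'))$. Matching decoded pieces identifies the probe with error $o(1)+O(n/(NN'))$, which tends to zero. ∎

### A.4 Proof of Proposition 1

#### From similarity judgments to labels

Let $\delta_n(p,q)$ be the probability that $p$ and $q$ have different nearest items.

**Lemma 2.** *There is a set $M_0$ with $\nu(M_0)\ge3/4$ such that $\delta_n(p,q)\ge c\min\{1,n^{1/D}d(p,q)\}$ for all $p\in M_0$, $q\in M$ and $n\ge2$.*

*Proof.* Let $M_0$ be $M$ with a thin boundary layer removed, if there is a boundary. Put $t=d(p,q)$ and $h=h_0n^{-1/D}$, where $h_0$ is a small constant.

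If $t\ge h/10$, the balls of radius $h/30$ around $p$ and $q$ are disjoint, and each has mass at least $c/n$. With probability bounded below, both contain an item. The nearest items then differ.

If $0<t<h/10$, let $v$ be the direction from $p$ to $q$. Let $C_\pm$ consist of the points at distance between $h$ and $2h$ from $p$, in directions within angle $\pi/6$ of $\pm v$. Moving from $p$ to $q$ decreases the distance to each point of $C_+$ by at least $t/2$, and increases the distance to each point of $C_-$ by at least $t/2$. In Euclidean space this holds because the relevant angles stay below $\pi/4$. On a manifold it holds for small $h_0$, because the rescaled metric converges smoothly and uniformly to the Euclidean one.

For $i\ne j$, consider the event that all of the following hold:

- $x_i\in C_-$ and $d(p,x_i)<3h/2$;
- $x_j\in C_+$ and $0<d(p,x_j)-d(p,x_i)<t$;
- all other items lie outside $B_{2h}(p)$.

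On this event, $x_i$ is nearest to $p$ but not to $q$. The $n(n-1)$ events are disjoint, and each has probability at least $ch^{2D-1}t$. Their total is at least $c'n^{1/D}t$. ∎

Draw $q$ from the posterior law of the probe $p$ given its trace. Replacing $p$ by $q$ preserves the joint law with the items and all the traces. The readout is thus equally accurate for both, so $\mathbb E\,\delta_n(p,q)\le2(1-p_S^n)$.

Fix a bi-Lipschitz embedding of $M$ in a Euclidean space. For each integer $0\le j\le rE$, take a cubic grid of side $e^{-j}$. By averaging over translations, we can place it so that only mass $O(E^{-2})$ lies within $e^{-j}E^{-2}$ of its walls. Let $G$ be the set of $p\in M_0$ that avoid all these neighbourhoods and satisfy
$$\mathbb E[\delta_n(p,q)\mid p]\le16(1-p_S^n).$$
Then $\nu(G)\ge1/2$ for large $E$. Put $\mu=\nu(\cdot\mid G)$.

For $z\in(0,1)$, let the label $V_z(p)$ be the cube containing $p$ in grid $\lfloor zrE/D\rfloor$. If $p\in G$ and $V_z(q)\ne V_z(p)$, then $d(p,q)\ge e^{-zrE/D-o(E)}$. Since $(\kappa_S-zr)/D\ge-zs$, Lemma 2 gives $\delta_n(p,q)\ge e^{-zsE-o(E)}$. Equation (4) and Markov's inequality now yield:

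**(H)** For each $z\in(0,1)$, every value of $V_z$ has $\mu$-mass at most $e^{-zrE+o(E)}$. A randomized decoder recovers $V_z(x)$ from one trace with error at most $e^{-(1-z)sE+o(E)}$, uniformly over $x\in G$.

Property (H) is preserved when $\mu$ is conditioned on a set whose mass is bounded below.

#### Amplifying a weak trace

Fix $\lambda\in[\lambda_*,1)$ and put $\rho=1/\lambda-1$. Then $\rho^2r\le s$ and $\rho\le1$. For $\theta\in\{\lambda,1\}$, let
$$h=f_\theta^{\lambda/\theta}\Big/\int f_\theta^{\lambda/\theta}\,d\gamma.$$
Define a law $\mathbb Q$ of a stimulus $x$ and a path $(Y_t)_{t\le1}$ as follows. The path has density $h(Y_1)$ with respect to Wiener measure. Given the path, $x$ has law $\ell(\theta X,Y_1)\mu(dx)/f_\theta(Y_1)$, where $X=\Phi(x)$. Set
$$\mathcal B=(1-\rho^2)\log h(Y_1)-F_\theta(Y_1)+\log\frac{\ell(\theta X,Y_1)}{\ell(X,Y_1)}.$$

**Lemma 3.** *Assume* (H). *If $\mathcal B\le\beta E+o(E)$ under $\mathbb Q$, then $\beta\ge\rho^2r$.*

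The proof uses Föllmer's drift, presented in [13]. Rescaling such a drift is the device behind Chen's convexity theorem [14], and the covariance estimate is in the spirit of stochastic localization [15].

*Proof.* Suppose $\beta<\rho^2r(1-1/K)$ for some integer $K\ge2$. Let $U_k=(V_{1/K},\dots,V_{k/K})$. Call $U_k$ *recoverable* if it can be guessed from the path with $\mathbb Q$-probability tending to one. The empty label $U_0$ is recoverable.

Assume that $U=U_k$ is recoverable, with $k\le K-1$. Write
$$p_u=\mu(U=u),\qquad q_u=\mathbb Q(U=u),\qquad\pi_u(y)=\mathbb Q(U=u\mid Y_1=y).$$
The posterior given the path depends only on $Y_1$. Hence
$$\mathbb E\,\pi_U(Y_1)=\mathbb E\sum_u\pi_u(Y_1)^2\ge\big(\mathbb E\max_u\pi_u(Y_1)\big)^2\to1.$$

**a. The drift.** Given $U=u$, the path has density $h_u(Y_1)$, where $h_u=\pi_uh/q_u$. Let $\xi,\Sigma$ be the mean and covariance of $X$ given $Y_1=y$. Let $\xi_u,\Sigma_u$ be those given also $U=u$. Differentiation gives
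$$\nabla\log h_u=\lambda\xi_u+(\theta-\lambda)(\xi_u-\xi),\qquad\nabla^2\log h_u=\theta\lambda\Sigma_u+\theta(\theta-\lambda)(\Sigma_u-\Sigma).\tag{8}$$
The two posteriors differ by $1-\pi_u$ in total variation. So $|\xi_u-\xi|\le C\sqrt E(1-\pi_u)$, and $\|\Sigma_u-\Sigma\|\le CE(1-\pi_u)$ in operator norm.

Let $\mathcal G_t=\sigma(U,Y_{\le t})$. Let $a_t$ and $H_t$ be the gradient and Hessian at $y=Y_t$ of $\log\int h_U(y+\sqrt{1-t}\,z)\gamma(dz)$. Differentiating under the integral,
$$a_t=\mathbb E[\nabla\log h_U(Y_1)\mid\mathcal G_t],$$
$$H_t=\mathbb E[\nabla^2\log h_U(Y_1)\mid\mathcal G_t]+\operatorname{Cov}(\nabla\log h_U(Y_1)\mid\mathcal G_t).$$
In particular $|a_t|\le C\sqrt E$. By the theorems of Girsanov and Itô, $B_t=Y_t-\int_0^ta_\tau\,d\tau$ is a $\mathcal G_t$-Brownian motion, $da_t=H_t\,dB_t$, and
$$\log h_U(Y_1)=\int_0^1a_t\cdot dB_t+A,\qquad A=\frac12\int_0^1|a_t|^2dt.\tag{9}$$
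The stochastic integral has variance $O(E)$, so it is $o(E)$.

**b. Its overlap with the signal.** Itô's isometry gives $\mathbb E\int_0^1\|H_t\|_{\rm HS}^2dt\le CE$. The law of total covariance gives
$$\Gamma_t:=\operatorname{Cov}(X\mid\mathcal G_t)=\mathbb E[\Sigma_U\mid\mathcal G_t]+\operatorname{Cov}(\xi_U\mid\mathcal G_t).$$
Using (8), $\theta\ge\lambda$ and $\mathbb E(1-\pi_U)\to0$, we obtain
$$\lambda^2\,\mathbb E\|\Gamma_t\|\le\mathbb E\|H_t\|+o(E),\qquad\mathbb E\big|a_t-\lambda\mathbb E[X\mid\mathcal G_t]\big|=o(\sqrt E),$$
uniformly in $t$. Therefore $\int_0^1\mathbb E\|\Gamma_t\|\,dt=o(E)$. Since $\mathbb E\langle X-\mathbb E[X\mid\mathcal G_t],a_t\rangle^2\le CE\,\mathbb E\|\Gamma_t\|$, it follows that
$$\int_0^1\langle X,a_t\rangle\,dt=2A/\lambda+o(E).\tag{10}$$

**c. The amplified trace.** Define
$$\tilde Y=Y_1+\rho\int_0^1a_t\,dt=B_1+\lambda^{-1}\int_0^1a_t\,dt,$$
which is a function of $U$ and the path. Put $f_{\theta,u}=\pi_uf_\theta/p_u$, and define $L$ by
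$$e^{-L}=\exp\Big(-\lambda^{-1}\!\int_0^1a_t\cdot dB_t-\lambda^{-2}A\Big)\cdot\frac{f_{\theta,U}(Y_1)}{\ell(\theta X,Y_1)}\cdot\ell(X,\tilde Y).$$
Condition on $U=u$ and reweight $\mathbb Q$ by the three factors in turn. The first makes $\tilde Y$ standard Gaussian, by Girsanov's theorem. The second makes $x$ independent of the path, with law $\mu(\cdot\mid U=u)$. The third shifts the mean of $\tilde Y$ to $X$. Thus, for every $w\ge0$,
$$\mathbb E_{\mathbb Q}\big[e^{-L}w(x,\tilde Y)\big]=\sum_uq_u\,\mathbb E_\mu[w(x,X+Z)\mid U=u].\tag{11}$$

Since $\lambda^{-2}-2\rho/\lambda=1-\rho^2$, equation (10) gives
$$L=(1-\rho^2)A-\log f_{\theta,U}(Y_1)+\log\frac{\ell(\theta X,Y_1)}{\ell(X,Y_1)}+o(E).$$
By (L1), $\log q_U\ge\log p_U-o(E)$. So (9) gives $A\le\log h(Y_1)-\log p_U+o(E)$. Because $\pi_U\to1$, we also have $\log f_{\theta,U}(Y_1)=F_\theta(Y_1)-\log p_U+o(E)$. As $\rho\le1$,
$$L\le\mathcal B+\rho^2\log p_U+o(E)\le\beta_kE+o(E),\qquad\beta_k:=\beta-\rho^2rk/K.$$

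**d. Induction.** Our choice of $K$ gives
$$\beta_k<\rho^2r\Big(1-\frac{k+1}K\Big)\le s\Big(1-\frac{k+1}K\Big).$$
Suppose $k\le K-2$. Let $w(x,y)$ be the probability that the decoder in (H) fails to return $V_{(k+1)/K}(x)$ on input $y$. By (11), for small $\delta>0$,
$$\mathbb E_{\mathbb Q}\,w(x,\tilde Y)\le\mathbb Q\big(L>(\beta_k+\delta)E\big)+e^{(\beta_k+\delta-s(1-(k+1)/K))E+o(E)}\to0.$$
Recovering $U_k$, forming $\tilde Y$ and applying this decoder therefore recovers $U_{k+1}$.

By induction, $U_{K-1}$ is recoverable. But $\beta_{K-1}<0$, so at that level $\mathbb E_{\mathbb Q}e^{-L}\to\infty$. This contradicts (11) with $w=1$. ∎

#### Proof of (2)

Take $\theta=\lambda=\lambda_*$. Under $\mathbb Q$ we have $Y_1=\lambda X+Z$, and (L2) gives
$$\mathcal B=\rho^2\big(\lambda^2E-F_\lambda(Y_1)\big)+o(E).$$
Suppose (2) fails. By (L3), there is $\delta>0$ such that, along a subsequence, the stimuli with $\mathbb E_ZF_\lambda(\lambda X+Z)\ge(\lambda^2-r+\delta)E$ have mass bounded below. Condition $\mu$ on this set. Under the new law of the trace, (L1) shows that the new $F_\lambda$ is at least the old one minus $o(E)$. Hence $\mathcal B\le\rho^2(r-\delta)E+o(E)$ for the conditioned measure, contradicting Lemma 3.

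#### Proof of (3)

Take $\theta=1$. The functions $\lambda\mapsto E^{-1}\log\int f_1^\lambda d\gamma$ are convex on $[0,1]$, and by Jensen's inequality they take values in $[-1,0]$. It suffices to argue along a subsequence on which they converge in $(0,1)$. Call the limit $\Lambda$. The function $\phi(\lambda)=\Lambda(\lambda)/\lambda$ is nondecreasing, by monotonicity of $L^\lambda$ norms.

Let $\lambda>\lambda_*$ be a point where $\Lambda$ is differentiable. Chernoff's bound gives $F_1(Y_1)/E\to\Lambda'(\lambda)$ under $\mathbb Q$. Lemma 3 then yields
$$\rho^2r\le(1-\rho^2)(\lambda\Lambda'-\Lambda)-\Lambda'=-\phi-(1-\lambda)\phi'.$$
For the locally Lipschitz function $\psi=-\phi/(1-\lambda)$, this implies that almost everywhere on $(\lambda_*,1)$,
$$\psi'\ge r/\lambda^2\qquad\text{and}\qquad\psi\ge\rho^2r/(1-\lambda).$$
The second inequality gives $\psi(\lambda_*)\ge s+\sqrt{rs}$. Integrating the first gives $\lim_{\lambda\uparrow1}\psi(\lambda)\ge s+2\sqrt{rs}$.

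Finally, for $\beta<s+2\sqrt{rs}$, Markov's inequality gives
$$\Pr\big(F_1(X+Z)\le\beta E\big)\le e^{(1-\lambda)\beta E}\int f_1^\lambda d\gamma=e^{(1-\lambda)(\beta-\lambda\psi(\lambda))E+o(E)}.$$
This tends to zero for a fixed $\lambda$ close enough to one. ∎

### A.5 Proof of Proposition 2

Let $\ell_j(y)=e^{\sqrt{2E}\,y_j-E}$. Under $\gamma$ these variables are independent, with $\mathbb E\ell_j^\alpha=e^{-\alpha(1-\alpha)E}$. Throughout, $\rho\in[0,1]$, $\alpha=1/(1+\rho)$ and $\lambda=\sqrt r$.

Decode a trace by its largest coordinate. Gallager's argument [5] bounds the error by
$$P_e\le\mathbb E_\gamma\Big[\ell_1\Big(\sum_{j\ne1}(\ell_j/\ell_1)^\alpha\Big)^\rho\Big]\le N^\rho e^{-\rho E/(1+\rho)}.\tag{12}$$
Thus $P_e\le Ce^{-e_1(r)E}=Ce^{-sE}$. All wrong cells are equally likely.

#### Similarity test

Replace each trace by the centre of its decoded cell, and choose the item nearest to the decoded probe. The probe and the true nearest item are both decoded correctly, except with probability $2P_e$.

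Fix an item $i$, and let $R$ be the distance from the probe to the nearest of the other items. By (4), $\mathbb ER^D\le C/n$. Suppose that $i$ is not the true nearest item, and that the two decodings above are correct. Then $i$ can win or tie only in two ways.

**a.** It is decoded correctly and lies at distance between $R$ and $R+4\varepsilon$ from the probe. This has probability at most $C\varepsilon\,\mathbb E(R+\varepsilon)^{D-1}$.

**b.** It is decoded wrongly, to a centre within $R+3\varepsilon$ of the probe. This has probability at most $CP_e\,\mathbb E(R+\varepsilon)^D$.

Since $n\varepsilon^D\to0$, summing over $i$ gives $1-p_S^n\le C(P_e+n^{1/D}\varepsilon)$, as required.

#### Identification test

Apply Lemma 1 with $\Pi=\gamma$, and write $\kappa=\kappa_I$. Let $\nu_j$ be the mass of cell $j$. Put
$$u_j=\nu_j\ell_j(Y_1),\qquad v_j=\ell_j(Y),\qquad f=\sum_ju_j,$$
so that $g=f^{-1}\sum_ju_jv_j$. Let $j^*$ be the cell decoded from $Y_1$, and let $\tau=e^{(2\lambda-1)E}$. Then $g\le g_1+g_2+g_3$, where
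$$g_1=v_{j^*},\qquad g_2=\frac1f\sum_{j\ne j^*}u_jv_j\mathbf 1_{v_j>\tau},\qquad g_3=\frac1f\sum_{j\ne j^*}u_jv_j\mathbf 1_{v_j\le\tau}.$$
A union bound on the level sets, together with the estimates for $\chi_n$, gives $\mathcal R(g)\le C\sum_i\mathcal R(g_i)$.

**a. The term $g_1$.** By symmetry of the decoder, $j^*$ takes each value with $P$-probability at most $C/N$. Hence $P(g_1>t)\le CN^{-1}\#\{j:v_j>t\}$. Put $b_t=\gamma(v_1>t)$. As a function of $Y$, this bound has mean at most $Cb_t$ and second moment at most $C(b_t^2+b_t/N)$. Lemma 1(2) gives
$$\mathcal R(g_1)\le Cn/N+Cn^\rho e^{-(1-\alpha)E}.$$
Optimizing $\rho$ gives the first two terms of (1).

**b. A common bound for $g_2$ and $g_3$.** Write either function as $S/f$, where $S=\sum_{j\ne j^*}u_jv'_j$ and $v'_j$ is the corresponding truncation of $v_j$. Take $0\le\rho'\le\rho$ and $\alpha'=1/(1+\rho')$.

For $j\ne j^*$ we have $u_j\le Cu_{j^*}$, so $f\le C\sum_{k\ne j}u_k$. This last sum is independent of $u_j$ under $\gamma$. With $Y$ fixed and $Y_1\sim\gamma$, subadditivity therefore gives
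$$\mathbb E[f^{1-\alpha}S^{\alpha'}]\le C\,\mathbb E[f^{1-\alpha}]\sum_j\mathbb E[u_j^{\alpha'}]\,(v'_j)^{\alpha'}.$$
Jensen's inequality for the probability measure proportional to $f^{1-\alpha}\gamma$ then gives
$$\int(S/f)^\alpha dP=\mathbb E[f^{1-\alpha}S^\alpha]\le C\,\mathbb E[f^{1-\alpha}]\Big(\sum_j\mathbb E[u_j^{\alpha'}]\,(v'_j)^{\alpha'}\Big)^{\alpha/\alpha'}.$$
Next, $\mathbb Ef^\lambda\le\sum_j\mathbb Eu_j^\lambda\le Ce^{-\lambda sE}$. Since $1-\alpha\le1/2\le\lambda$, it follows that $(\mathbb Ef^{1-\alpha})^{1/\alpha}\le Ce^{-\rho sE}$.

For independent $\xi_j\ge0$ and $1\le q\le2$,
$$\mathbb E\Big(\sum_j\xi_j\Big)^q\le\sum_j\mathbb E\xi_j^q+\Big(\sum_j\mathbb E\xi_j\Big)^q.$$
To see this, write the power as $\sum_j\xi_j(\sum_k\xi_k)^{q-1}$, and use subadditivity and concavity of $t^{q-1}$. Apply it with $\xi_j=(v'_j)^{\alpha'}$ and $q=1/\alpha'$. With Lemma 1(2), we obtain
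$$\mathcal R(S/f)\le Cn^\rho e^{-(\rho s+1-\alpha')E}\Big[\mathbb Ev'_1+N^{\rho'}\big(\mathbb E(v'_1)^{\alpha'}\big)^{1/\alpha'}\Big].\tag{13}$$

**c. The term $g_2$.** Here $\gamma(v_1>\tau)\le e^{-rE}\le C/N$. By Hölder's inequality, the bracket in (13) is at most $C$. Taking $\rho'=\rho$ and optimizing gives exponent at least $e_1(\kappa)$.

**d. The term $g_3$.** Here $\mathbb Ev'_1\le\tau^{1-\lambda}\mathbb Ev_1^\lambda=e^{-sE}$. Since $1-\alpha'-\rho'r\le e_1(r)=s$, the bracket in (13) is at most $Ce^{-(1-\alpha'-\rho'r)E}$. The resulting exponent is
$$\rho(s-\kappa)+\frac{2\rho'}{1+\rho'}-\rho'r.$$
Take $\rho=1$ if $\kappa\le s$, and $\rho=\rho'$ otherwise. Maximizing over $\rho'$ gives $(s-\kappa)_++e_2(r+(\kappa-s)_+)$, the third term of (1). ∎
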